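# Quantum SDP-Solvers after reformulation: Tight bounds on $Rr/\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** General-purpose quantum solvers for semidefinite programs take time polynomial in a scale parameter $Rr/\varepsilon$. Van Apeldoorn, Gilyén, Gribling and de Wolf [AGGW20] showed that this parameter is large for the usual formulations of combinatorial problems, and asked for useful SDPs on which it is small. We determine how small it can be made by choosing a different relaxation. Consider any relaxation of MAXCUT on $n$-vertex $d$-regular graphs, with $N\times N$ matrices and $m$ constraints. If it improves on the trivial approximation ratio, then
$$(Rr/\varepsilon)^2\,\log(2m)\,\log(2N)=\Omega(n).$$
Up to logarithmic factors, the Goemans–Williamson ratio is attained at every point of this trade-off. In particular, the best possible $Rr/\varepsilon$ at polynomial size is $\widetilde\Theta(\sqrt n)$.

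We also prove a dichotomy for direct sums of an arbitrary finite optimization problem. Apart from a boundary case, an approximation guarantee is either achieved by one small eigenvalue problem of constant scale, or is subject to the same tight trade-off. A convexity condition on a single summand decides which.

## 1 Introduction

### 1.1 Semidefinite programs and their scale

We consider SDPs and their duals in the form
$$
\begin{aligned}
\mathrm{OPT}&=\max\{\mathrm{Tr}(CX): \mathrm{Tr}(A_jX)\le b_j \text{ for } j\in[m],\ X\succeq0\}\\
&=\min\{b^Ty:\textstyle\sum_j y_jA_j\succeq C,\ y\ge0\}.
\end{aligned}\tag{1}
$$
We use the normalization of [AGGW20]. The matrices $C,A_j$ are Hermitian, of size $N\times N$ and of norm at most 1. The first constraint is $\mathrm{Tr}(X)\le R$, and some optimal dual solution has $\|y\|_1\le r$. We take $R,r\ge1$, and write $\gamma=Rr/\varepsilon$, where $\varepsilon$ is the allowed additive error.

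Following Brandão and Svore [BS17], van Apeldoorn et al. [AGGW20] gave a quantum algorithm of complexity $\widetilde O(\sqrt{mN}s^2\gamma^8)$ for $s$-sparse inputs. This was later reduced to $\widetilde O((\sqrt m+\sqrt N\gamma)s\gamma^4)$ [BKL+19, AG19]. There is now also a classical solver that takes time $\widetilde O((m+N)s)$ for constant $\gamma$ [BDGV26].

These algorithms are attractive only if $\gamma$ is small. Section 3 of [AGGW20] identifies an obstacle: when $t$ instances are combined into one SDP in the natural way, $\gamma$ typically grows linearly in $t$. This happens for the MAXCUT relaxation of Goemans and Williamson [GW95]. The conclusion of [AGGW20] leaves open whether useful SDPs avoid the obstacle.

That argument concerns one way of writing down the SDP, and $\gamma$ depends heavily on this choice. One can add variables, recombine constraints, or move to a far larger space. For example, Brandão, Kueng and Stilck França [BKS22] replace the diagonal constraints of [GW95] by one $\ell_1$-constraint. On regular graphs this amounts to an SDP with constant $\gamma$ and $2^n$ constraints. We ask what the best of all relaxations can do.

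### 1.2 Relaxations

**Definition 1.** A *problem* consists of a finite set $\mathcal I$ of real vectors (the instances), a finite set of solutions, and for each solution $x$ an affine function $\mathrm{val}_x$ that maps $\mathcal I$ into $[0,1]$. We write $h=\max_x\mathrm{val}_x$ and $\mathcal C=\mathrm{conv}(\mathcal I)$.

A *relaxation* assigns an SDP (1) to each $c\in\mathcal I$, such that

- the constraints do not depend on $c$, and the objective matrix $C(c)$ is affine in $c$;
- for every solution $x$ there is a feasible $X_x$ with $\mathrm{Tr}(C(c)X_x)\ge\mathrm{val}_x(c)$ for all $c\in\mathcal I$.

The bound $r$ must be valid for all instances. In a *degree-$D$ relaxation*, the entries of $C(c)$ may be polynomials of degree at most $D$ in $c$.

With equality in the second item, this is the usual notion of an extended formulation. Some limit on the map $c\mapsto C(c)$ is necessary, since otherwise $C(c)$ could be the $1\times1$ matrix $h(c)$.

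Values lie in $[0,1]$ and we study constant-factor approximations, so $\varepsilon$ is a constant and $\gamma=\Theta(Rr)$. With logarithms in base 2, define
$$\mathrm{cost}=(Rr)^2\,\log(2m)\,\log(2N).$$
Up to a constant, this is the number of iterations of the solver of [AGGW20] times the number of bits needed to name a constraint.

### 1.3 Our results

#### 1.3.1 A tight trade-off for MAXCUT

Here the instances are the adjacency matrices of the simple $d$-regular graphs on $n$ vertices, and $h(G)$ is the largest fraction of edges in a cut. A relaxation has *ratio* $\alpha$ if $\mathrm{OPT}(G)\le h(G)/\alpha$ for all $G$. Every such graph is $(d+1)$-colorable, so the relaxation that always answers 1 has ratio
$$\alpha_d:=h(K_{d+1})\le\tfrac12+\tfrac1{2d}.$$

**Theorem 2.** *Fix $d\ge3$, and consider MAXCUT on $n$-vertex $d$-regular graphs.*

*(a) For every fixed $\alpha>\alpha_d$, every relaxation with ratio $\alpha$ has cost $\Omega(n)$.*

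*(b) For all positive integers $k,\ell$ with $k\ell\le n$, there is a relaxation with ratio $0.878$ and*
$$\log N=O(k\log n),\qquad \log m=O(\ell\log n),\qquad R=O(1),\qquad r=O\big(\sqrt{n/(k\ell)}\big).$$

Thus relaxations of polynomial size have a threshold at $\gamma=\widetilde\Theta(\sqrt n)$. Below it, their ratio is no better than that of ignoring the graph. Above it they reach $0.878$, already with $N,m=O(n)$. So the linear growth found in [AGGW20] can be reduced quadratically, and no further.

For any relaxation of polynomial size and nontrivial ratio, the runtime bounds of [AGGW20] and [AG19] therefore evaluate to $\widetilde\Omega(n^4)$ and $\widetilde\Omega(n^{2.5})$. The classical algorithm of Arora and Kale [AK16] handles these graphs in near-linear time.

The obstacle survives local preprocessing of the graph.

**Theorem 3.** *Fix $d\ge4$, $D\ge1$ and $\alpha\ge\frac12+\frac1{\sqrt d}$. Every degree-$D$ relaxation of MAXCUT on $n$-vertex $d$-regular graphs with ratio $\alpha$ satisfies $R\cdot\mathrm{cost}=\Omega(n)$.*

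This covers objectives built from walks of bounded length, and weights computed from neighborhoods of bounded radius. For constant $R$ and $\alpha\le0.878$, it is again tight by Theorem 2(b).

#### 1.3.2 A dichotomy for combinations

The *$t$-fold combination* of a problem has instances $\mathbf c=(c_1,\dots,c_t)\in\mathcal I^t$, solutions $\mathbf x=(x_1,\dots,x_t)$, and values $\mathrm{val}_{\mathbf x}(\mathbf c)=\frac1t\sum_i\mathrm{val}_{x_i}(c_i)$. For a function $g$ we write $g_t(\mathbf c)=\frac1t\sum_ig(c_i)$, so the optimum is $h_t$. A relaxation of the combination *achieves* $g$ if $\mathrm{OPT}\le g_t$ on $\mathcal I^t$. The choice $g=h+\delta$ expresses an additive guarantee, and $g=h/\alpha$ a multiplicative one.

Call $\psi:\mathcal C\to\mathbb R$ *matrix-fractional* if
$$\psi(c)=\psi_0(c)+\psi_1(c)^T\psi_2(c)^{-1}\psi_1(c),$$
where the scalar $\psi_0$, the vector $\psi_1$ and the symmetric matrix $\psi_2$ are real and affine in $c$, and $\psi_2\succ0$ on $\mathcal C$. Define
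$$\Gamma(g)=\inf\Big\{\max_{c\in\mathcal I}\big(\psi(c)-g(c)\big):\ \psi\text{ matrix-fractional},\ \psi\ge h\text{ on }\mathcal C\Big\}.$$

**Theorem 4.** *Fix a problem and a function $g>h$ on $\mathcal I$, and consider relaxations of the $t$-fold combination.*

*(a) If $\Gamma(g)<0$, then $g$ is achieved with $m=1$, $N=O(t)$ and $Rr=O(1)$.*

*(b) If $\Gamma(g)>0$, then every relaxation that achieves $g$ has cost $\Omega(t)$.*

*(c) In all cases, if $k\ell\le t$, then $g$ is achieved with $\log N=O(k\log t)$, $\log m=O(\ell\log t)$ and $Rr=O(\sqrt{t/(k\ell)})$.*

Unless $\Gamma(g)=0$, the optimal cost is thus either $O(\log t)$ or $\widetilde\Theta(t)$. The boundary case falls under (a) once any positive constant is added to $g$.

**Example.** Let $\mathcal I=\{0,1\}^2$ and $h(c)=\max(c_1,c_2)$. The combination asks for a maximum matching in a subgraph of $t$ disjoint two-edge paths. The function $\psi(c)=\frac12(c_1+c_2)+\frac12(c_1-c_2)^2+\frac18$ shows that every additive error above $1/8$ is achievable with constant $Rr$. Section 3 shows that every error below $1/8$ costs $\Omega(t)$.

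#### 1.3.3 Tools

**Removing the constraints.** We replace any relaxation by the top eigenvalue of a Hamiltonian on $O(\mathrm{cost})$ qubits. All constraints are absorbed into one penalty term that does not depend on the instance. Testing many non-commuting constraints on shared copies of a state is the idea behind the quantum OR lemma [HLM17] and approximate microcanonical subspaces [YFOW16]. We implement it with a matrix logarithm.

**Fooling measurements.** We look for a state with two measurements. One returns fractional instances of high value, the other returns true instances of low value, and the two define the same observable for every affine function of the instance. Such a pair forces the Hamiltonian to have $\Omega(t)$ qubits. The relation between the measurements is a finite version of the dilation order of Davidson and Kennedy [DK19]. The dual objects, matrix-fractional functions, are familiar from operator convexity [HMV06].

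Our proof uses low-degree matrix polynomials as trial states. Related uses of low-degree polynomials appear in Lee, Raghavendra and Steurer [LRS15] and in the analysis of spectral methods [KWB19].

**Related work.** Lower bounds on the size of SDP relaxations [LRS15, KL26] do not address our question, because the ratios we consider are attained at linear size. Random access code bounds [Nay99] limit how strongly few qubits can represent many bits; see [Had26] for consequences in optimization. They do not yield Theorem 2, since on regular graphs the $\log n$-qubit state $x/\sqrt n$ represents every cut value with $R=O(1)$. Lower bounds for disentanglers [BGH+26] also concern linear images of a space of quantum states, but without constraints. To our knowledge, no earlier lower bound on $Rr/\varepsilon$ for these problems holds for all relaxations.

**Organization.** Section 2 removes the constraints. Section 3 proves the general lower bound, and Section 4 applies it to MAXCUT. Section 5 gives the matching relaxations, and Section 6 completes the dichotomy.

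## 2 From an SDP to a single eigenvalue

**Lemma 5.** *Consider a relaxation of any degree, and let $0<\delta\le1$. There are Hermitian matrices $H(c)$ of a dimension $N'$ with $\ln N'\le3\,\mathrm{cost}/\delta^2$, density matrices $\rho_x$, and a matrix $T\succ0$, such that for all $c\in\mathcal I$ and all $x$,*
$$I-T\preceq H(c)\preceq(\mathrm{OPT}(c)+\delta)I,\qquad \mathrm{Tr}(H(c)\rho_x)\ge\mathrm{val}_x(c),\qquad\mathrm{Tr}(T\rho_x)\le3R.$$
*Moreover, $H(c)$ is a fixed affine function of $C(c)$.*

*Proof.* Add one dimension, and put
$$C'(c)=R\,(C(c)\oplus0),\qquad A_0'=0,\qquad A_j'=r\big(R\,(A_j\oplus0)-b_jI\big)\quad(j\in[m]).$$
Let $y$ be an optimal dual solution for $c$ with $\|y\|_1\le r$. Set $p_j=y_j/r$ and $p_0=1-\|y\|_1/r$. Then $p$ is a probability vector, and dual feasibility gives
$$C'(c)\preceq\mathrm{OPT}(c)\,I+\sum_{j=0}^mp_jA_j'.\tag{2}$$

Take $K=\lceil2R^2r^2\ln(m+1)/\delta^2\rceil$ copies of $\mathbb C^{N+1}$. Their joint dimension $N'=(N+1)^K$ satisfies the stated bound. For a matrix $A$, let $\overline A$ be the average of the $K$ operators that apply $A$ to one copy. For $\beta>0$ define
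$$Z=\frac1\beta\ln\sum_{j=0}^m\exp\big(\beta\overline{A_j'}\big),\qquad H(c)=\overline{C'(c)}-Z+\delta I,\qquad T=Z+(R+1)I.$$
The logarithm is operator monotone, so $Z\succeq\overline{A_j'}$ for every $j$. In particular $Z\succeq0$ and $T\succ0$. Averaging (2) over the copies now gives the upper bound on $H(c)$. The lower bound follows from $\|C'(c)\|\le R$.

Let $\sigma=(X_x/R)\oplus(1-\mathrm{Tr}(X_x)/R)$ and $\rho_x=\sigma^{\otimes K}$. Measuring $A_j'$ on $\sigma$ gives a random variable of mean at most 0, supported in an interval of length $2Rr$. By Jensen's inequality and Hoeffding's lemma,
$$\mathrm{Tr}(Z\rho_x)\le\frac1\beta\ln\sum_{j=0}^m\Big(\mathrm{Tr}\big(\sigma e^{\beta A_j'/K}\big)\Big)^K\le\frac{\ln(m+1)}\beta+\frac{\beta R^2r^2}{2K}.$$
For the best $\beta$, the right-hand side is $Rr\sqrt{2\ln(m+1)/K}\le\delta$. Both remaining claims follow, using $\mathrm{Tr}(\overline{C'(c)}\rho_x)=\mathrm{Tr}(C(c)X_x)$. ∎

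## 3 A lower bound for combinations

In this section we show that a finite object, which involves only one copy of the problem, gives a lower bound for all of its combinations.

**Definition 6.** A *fooling measurement* consists of a finite set $\Omega$, points $w_\omega\in\mathcal C$ for $\omega\in\Omega$, a unit vector $u\in\mathbb R^\Omega$, and real psd matrices $P_c\in\mathbb R^{\Omega\times\Omega}$ for $c\in\mathcal I$, such that
$$\sum_{c\in\mathcal I}f(c)P_c=\mathrm{diag}\big(f(w_\omega)\big)_{\omega\in\Omega}\qquad\text{for every affine function }f.\tag{3}$$
Its *advantage* against $g$ is
$$\Delta=\sum_\omega u_\omega^2\,h(w_\omega)-\sum_cg(c)\,u^TP_cu.$$

Taking $f=1$ in (3) shows that the $P_c$ sum to the identity.

**Example.** For the matching problem of Section 1.3.2, take $w_1=(\frac34,\frac14)$, $w_2=(\frac14,\frac34)$, $u=(1,1)/\sqrt2$ and $v=(1,-1)/\sqrt2$. Put
$$P_{00}=P_{11}=\tfrac38uu^T,\qquad P_{10}=\tfrac12(\tfrac u2+v)(\tfrac u2+v)^T,\qquad P_{01}=\tfrac12(\tfrac u2-v)(\tfrac u2-v)^T.$$
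Then (3) holds, and the advantage against $h+\delta$ is $\frac34-\frac58-\delta=\frac18-\delta$.

Call a matrix-valued function of $\mathbf c=(c_1,\dots,c_t)$ *$D$-local* if it is a sum of terms $f_1(c_{i_1})\cdots f_j(c_{i_j})A$, with $j\le D$, distinct indices, affine functions $f_1,\dots,f_j$ and a constant matrix $A$. Thus 1-local means affine. The value of such a function at $\mathbf w\in\mathcal C^t$ is its expectation over independent random instances $c_i\in\mathcal I$ with means $w_i$.

**Lemma 7.** *Let $g:\mathcal I\to[0,B]$ with $B\ge1$, and suppose some fooling measurement has advantage $\Delta>0$ against $g$. Let $H$ be $D$-local with Hermitian $N'\times N'$ values. Suppose there are density matrices $\rho_{\mathbf x}$, a matrix $T\succ0$ and a number $S\ge1$ such that for all $\mathbf c\in\mathcal I^t$ and all $\mathbf x$,*
$$I-T\preceq H(\mathbf c)\preceq g_t(\mathbf c)I,\qquad\mathrm{Tr}(H(\mathbf c)\rho_{\mathbf x})\ge\mathrm{val}_{\mathbf x}(\mathbf c),\qquad\mathrm{Tr}(T\rho_{\mathbf x})\le S.$$
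*Then*
$$\ln(4N'/\Delta)\ge\frac{\Delta^3\,t}{160\,B^2DS}.$$

*Proof.* Let $\bar h=\sum_\omega u_\omega^2h(w_\omega)$ and $\lambda=\bar h-\Delta/2$, and note that $\Delta\le\bar h\le1$. For $\boldsymbol\omega\in\Omega^t$ write $\mathbf w_{\boldsymbol\omega}=(w_{\omega_1},\dots,w_{\omega_t})$. We study the operator
$$\mathbf H=\sum_{\boldsymbol\omega\in\Omega^t}|\boldsymbol\omega\rangle\langle\boldsymbol\omega|\otimes H(\mathbf w_{\boldsymbol\omega}).$$
We first show that a state of energy at least $\lambda$ must move many of the $t$ registers away from $u$. We then construct such a state that moves few of them.

**Upper bound on the energy.** Applying (3) to each term of $H$ gives
$$\mathbf H=\sum_{\mathbf c\in\mathcal I^t}P_{c_1}\otimes\cdots\otimes P_{c_t}\otimes H(\mathbf c)\preceq\frac1t\sum_{i=1}^t\hat g^{(i)},\qquad\text{where }\hat g=\sum_cg(c)P_c.$$
The superscript indicates the register on which an operator acts. We have $0\preceq\hat g\preceq BI$ and $u^T\hat gu=\bar h-\Delta$. Let $Q=I-uu^T$ and $\tau=\Delta/(4B)$. By Cauchy–Schwarz,
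$$\hat g\preceq(1+\tau)\,uu^T\hat g\,uu^T+(1+1/\tau)\,Q\hat gQ\preceq\Big(\bar h-\frac{3\Delta}4\Big)I+\frac{8B^2}\Delta Q.$$
Hence
$$\mathbf H\preceq\Big(\lambda-\frac\Delta4\Big)I+\frac{8B^2}{\Delta t}\sum_{i=1}^tQ^{(i)}.\tag{4}$$

**A trial state.** Draw $\omega_1,\dots,\omega_t$ independently, with probabilities $u_\omega^2$. Define
$$M_{\boldsymbol\omega}=I+T^{-1/2}\big(H(\mathbf w_{\boldsymbol\omega})-\lambda I\big)T^{-1/2}.$$
The inequalities $H\succeq I-T$ and $\mathrm{Tr}(H\rho_{\mathbf x})\ge\mathrm{val}_{\mathbf x}$ extend to $\mathcal C^t$ by averaging. The first of them shows that $M_{\boldsymbol\omega}\succeq0$.

The random variable $h_t(\mathbf w_{\boldsymbol\omega})\in[0,1]$ has mean $\bar h$. It is therefore at least $\bar h-\Delta/4=\lambda+\Delta/4$ with probability at least $\Delta/4$. In that event, let $\mathbf x$ be optimal for $\mathbf w_{\boldsymbol\omega}$. Testing $M_{\boldsymbol\omega}$ against $T^{1/2}\rho_{\mathbf x}T^{1/2}$ gives $\lambda_{\max}(M_{\boldsymbol\omega})\ge1+\Delta/(4S)$.

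Let $\mu_j=\mathbb E\,\mathrm{Tr}(M_{\boldsymbol\omega}^j)/N'$. These are the moments of a non-negative random variable. Choose
$$p=\Big\lceil\frac{4S}\Delta\ln\frac{4N'}\Delta\Big\rceil\le\frac{5S}\Delta\ln\frac{4N'}\Delta.\tag{5}$$
Then $\mu_{2p}\ge\frac\Delta{4N'}e^{p\Delta/(4S)}\ge1$, and Jensen's inequality gives $\mu_{2p+1}\ge\mu_{2p}^{1+1/(2p)}\ge\mu_{2p}$.

Regard $N'\times N'$ matrices as vectors with the Hilbert–Schmidt inner product, on which $H$ acts by left multiplication. Put
$$\Psi=\sum_{\boldsymbol\omega}u_{\omega_1}\cdots u_{\omega_t}\,|\boldsymbol\omega\rangle\otimes T^{-1/2}M_{\boldsymbol\omega}^{\,p}.$$
This vector is non-zero, and
$$\langle\Psi|(\mathbf H-\lambda I)|\Psi\rangle=\mathbb E\,\mathrm{Tr}\big(M_{\boldsymbol\omega}^p(M_{\boldsymbol\omega}-I)M_{\boldsymbol\omega}^p\big)=N'(\mu_{2p+1}-\mu_{2p})\ge0.\tag{6}$$

**Comparison.** The matrix $M_{\boldsymbol\omega}^p$ is a sum of terms that each depend on at most $Dp$ of the $\omega_i$. So $\Psi$ is a sum of vectors in which all but at most $Dp$ registers are in the state $u$. It therefore lies in the span of the eigenvectors of $\sum_iQ^{(i)}$ with eigenvalue at most $Dp$. Now (4) and (6) give $\Delta/4\le8B^2Dp/(\Delta t)$. Together with (5), this proves the lemma. ∎

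**Corollary 8.** *Fix a problem and a function $g\ge0$ against which some fooling measurement has positive advantage. Every relaxation of the $t$-fold combination that achieves $g$ has cost $\Omega(t)$. If the objective is only assumed to be $D$-local, for a fixed $D$, then $R\cdot\mathrm{cost}=\Omega(t)$.*

*Proof.* Let $\delta$ be half the advantage, and apply Lemma 5. The resulting $H$ satisfies the hypotheses of Lemma 7 for the function $g+\delta$, with $S=3R$ and $\ln N'=O(\mathrm{cost})$. This proves the second claim.

If the objective is affine, there is a better choice of $T$. Let $\bar c$ be the average of the points of $\mathcal I$, and take
$$T=|\mathcal I|\,\big((B+1)I-H(\bar c,\dots,\bar c)\big),$$
where $B\ge1$ bounds $g+\delta$. Fix $\mathbf c\in\mathcal I^t$. By cycling through $\mathcal I$ in every coordinate, we can write $(\bar c,\dots,\bar c)$ as the average of $|\mathcal I|$ instances $\mathbf c'$, one of which is $\mathbf c$. Each satisfies $(B+1)I-H(\mathbf c')\succeq I$. Hence $T\succ0$ and $T\succeq I-H(\mathbf c)$.

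Values are non-negative, so $\mathrm{Tr}(T\rho_{\mathbf x})\le|\mathcal I|(B+1)$. Lemma 7 now applies with a constant $S$, which proves the first claim. ∎

## 4 Lower bounds for MAXCUT

We now construct a fooling measurement for MAXCUT. Fix a $d$-regular graph $F=(V,E)$ of girth greater than $2D$, and let $L$ be a large integer. A tuple of *shifts* $s=(s_e)_{e\in E}$, with $s_e\in\mathbb F_2^L$, defines a *lift* $G_s$ of $F$. Its vertex set is $V\times\mathbb F_2^L$, and for each edge $e=\{i,j\}$ and each $z$ it joins $(i,z)$ to $(j,z+s_e)$. Every lift is simple and $d$-regular.

Consider MAXCUT on these lifts. We represent $G_s$ by the vector $c(s)$ that lists the indicators of all events "$s_U$ has a given value", for $U\subseteq E$ with $|U|\le D$. The affine functions of $c(s)$ are then exactly the sums of functions of at most $D$ shifts. In particular, cut values are affine.

**Lemma 9.** *There is a $\zeta$, tending to 0 as $L\to\infty$, and a fooling measurement for this problem such that*

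1. *$h(w_\omega)\ge1/(1+\zeta)$ for every $\omega$;*
2. *on the state $u$, the outcome is a disjoint union of copies of $F$ with probability at least $1/(1+\zeta)$.*

*Proof.* Implied constants may depend on $F$ and $D$, but not on $L$. Expectations are over uniform $s$ unless stated otherwise.

**Two kinds of lifts.** Let $\Omega$ be the set of pairs $\omega=(a,\sigma)$ with $a\in\mathbb F_2^L\setminus\{0\}$ and $\sigma\in\{\pm1\}^V$. Such a pair defines the cut $x_\omega(i,z)=\sigma_i(-1)^{a\cdot z}$. Define the following vectors in $\mathbb R^\Omega$, which depend on $s$; products are entrywise:
$$\chi_{\{i,j\}}(\omega)=\sigma_i\sigma_j(-1)^{a\cdot s_{\{i,j\}}},\qquad\chi_U=\prod_{e\in U}\chi_e,\qquad\Phi_U=\prod_{e\in U}(1-\chi_e).$$
As a function of $s$, $\Phi_E(\omega)$ is the density of the uniform distribution on those lifts in which $x_\omega$ cuts every edge. We call this the planted distribution for $\omega$. Under it the shifts are independent, and each is uniform on a coset of $a^\perp$.

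Let $\pi(s)$ be the density of the distribution $s_{\{i,j\}}=z_i+z_j$, where the $z_i\in\mathbb F_2^L$ are independent and uniform. The lifts in its support are disjoint unions of copies of $F$. Any $2D$ edges of $F$ form a forest, so under $\pi$ any $2D$ shifts are independent and uniform.

**An approximate measurement.** We truncate the planted density, as in pseudo-calibration [BHK+19]:
$$v=\frac1{|\Omega|}\sum_{|U|\le D}(-1)^{|U|}\chi_U.$$
A non-empty set $U$ of at most $D$ edges has a leaf $i$, and summing over $\sigma_i$ shows that the entries of $\chi_U$ sum to 0. So the entries of $v$ sum to 1, and $v_U:=\Phi_U/|\Omega|$ is a probability vector whenever $|U|\le D$. With $\mathbf e_\omega$ the standard basis vectors, define the psd matrix
$$W(s)=\pi(s)\,|\Omega|\,vv^T+\sum_\omega\Phi_E(\omega)\,(\mathbf e_\omega-v)(\mathbf e_\omega-v)^T.$$
We claim that for every $U$ with $|U|\le D$ and every value of $s_U$,
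$$\big\|\mathbb E[W\mid s_U]-\mathrm{diag}(\Phi_U)\big\|=O(|\Omega|^{-1/2}).\tag{7}$$

To see this, fix $s_U$. Let $\mathbb E_\pi$ average over $\pi$ conditioned on $s_U$, and let $\mathbb E_\omega$ draw the remaining shifts from the planted distribution for $\omega$. Then
$$\mathbb E[W\mid s_U]=|\Omega|\,\mathbb E_\pi[vv^T]+\sum_\omega\Phi_U(\omega)\,\mathbb E_\omega\big[(\mathbf e_\omega-v)(\mathbf e_\omega-v)^T\big].\tag{8}$$
If we replace $v$ by $v_U$, the right-hand side becomes
$$|\Omega|\,v_Uv_U^T+|\Omega|\big(\mathrm{diag}(v_U)-v_Uv_U^T\big)=\mathrm{diag}(\Phi_U),$$
which has norm at most $2^D$.

The difference $\xi=v-v_U$ is a signed sum of $O(1)$ vectors $\chi_{U'}/|\Omega|$, with $|U'|\le D$ and $U'\not\subseteq U$. For such a $U'$, pick $e\in U'\setminus U$. The entry of $\chi_{U'}\chi_{U'}^T$ indexed by $(a',\sigma')$ and $(a'',\sigma'')$ depends on $s_e$ only through the factor $(-1)^{(a'+a'')\cdot s_e}$. Its mean under $\mathbb E_\pi$ vanishes unless $a'=a''$. Its mean under $\mathbb E_\omega$, for $\omega=(a,\sigma)$, vanishes unless $a'+a''\in\{0,a\}$.

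In both cases the mean of $\chi_{U'}\chi_{U'}^T$ has at most $2^{|V|+1}$ non-zero entries per row, and so has norm $O(1)$. By Cauchy–Schwarz, the mean of $\xi\xi^T$ has norm $O(|\Omega|^{-2})$.

Now substitute $v=v_U+\xi$ in (8). The weights in (8) add up to $2|\Omega|$, so the terms quadratic in $\xi$ have total norm $O(1/|\Omega|)$. By Cauchy–Schwarz again, the cross terms have norm $O(\sqrt{2^D/|\Omega|})$. This proves (7).

**Making it exact.** Let $Y(s)=\mathrm{diag}(\Phi_E)-W(s)$, and let $Y'$ be its entrywise orthogonal projection onto the span of the functions of at most $D$ shifts. The Hoeffding decomposition gives
$$Y'=\sum_{|U|\le D}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\mathbb E[Y\mid s_{U'}].$$
Since $\mathbb E[\Phi_E\mid s_U]=\Phi_U$, equation (7) implies that $\zeta:=\max_s\|Y'(s)\|=O(|\Omega|^{-1/2})$. Define
$$P_{c(s)}=2^{-L|E|}\,\frac{W(s)+Y'(s)+\zeta I}{1+\zeta}\succeq0,\qquad w_\omega=\mathbb E\Big[\frac{\Phi_E(\omega)+\zeta}{1+\zeta}\,c(s)\Big]\in\mathcal C.$$
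For affine $f$ we have $\mathbb E[f(c(s))Y']=\mathbb E[f(c(s))Y]$, and (3) follows.

The cut $x_\omega$ has value at least $1/(1+\zeta)$ on $w_\omega$, which is property 1. Finally, let $u$ be the normalized all-one vector. Then $|\Omega|(u^Tv)^2=1$, and so $u^TP_{c(s)}u\ge2^{-L|E|}\pi(s)/(1+\zeta)$. This gives property 2. ∎

*Proof of Theorem 2(a) and Theorem 3.* We first choose $F$ with $h(F)<\alpha$. For Theorem 2(a), take $D=1$ and $F=K_{d+1}$.

For Theorem 3, we use two facts about a large random $d$-regular graph. Its girth exceeds $2D$ with probability bounded away from zero [Bol80]. Its smallest adjacency eigenvalue is at least $-2\sqrt{d-1}-o(1)$ with probability tending to 1 [Fri08]. A graph with both properties has $h(F)\le\frac12+\frac{\sqrt{d-1}}d+o(1)<\alpha$.

Since $h/\alpha\le2$, the measurement of Lemma 9 has advantage at least
$$\frac1{1+\zeta}-\frac{h(F)}\alpha-2\zeta$$
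against $h/\alpha$. Fix $L$ so that this is positive. It remains positive against $g=h/\alpha+\delta$ for a small constant $\delta>0$.

Let $n_0=2^L|V|$, and write $n=tn_0+n_1$ with $n_0\le n_1<2n_0$. Fix a $d$-regular graph on $n_1$ vertices, and restrict the given relaxation to disjoint unions of this graph with $t$ lifts of $F$. Each adjacency entry depends on at most one shift of one lift, so the restricted objective is $D$-local.

Multiply all $b_j$ by $n/(tn_0)=1+O(1/t)$. This scales $R$, the matrices $X_x$ and OPT by the same factor, and leaves $r$ unchanged. The result is a relaxation of the $t$-fold combination, and it achieves $g$ when $t$ is large. Corollary 8 completes the proof. ∎

The hard instances are all subgraphs of one fixed graph of bounded degree. So the lower bounds also hold for relaxations that are designed for this particular graph.

**Further remarks.** Theorem 2(a) also says that good relaxations are sensitive to small violations of their constraints. Take any relaxation of polynomial size, with no assumption on $r$, and add $\eta R$ to every $b_j$, where $0<\eta\le1$. The new SDP is strictly feasible, so it has an optimal dual solution $y$. For any $X$ that was feasible before,
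$$2R\ge b^Ty+\eta R\|y\|_1\ge\mathrm{Tr}(CX)+\eta R\|y\|_1\ge-R+\eta R\|y\|_1.$$
Hence the new SDP has $r\le3/\eta$. It can keep a fixed ratio above $\alpha_d$ only if $\eta=O(\log n/\sqrt n)$.

## 5 Matching upper bounds

Both of our constructions need to force a state to be spread almost evenly over $n$ sites. Checking each site with its own constraint makes $r$ linear in $n$. Instead we check signed sums taken from a Hadamard matrix. Constraints of this type also appear in the variational algorithm of Patti et al. [PKAY23].

We assume that $n=k\ell z$ for an integer $z$. This can be arranged by adding at most $n$ unused sites, which changes only the constants below. Divide the sites into $k$ *groups* of equal size, and each group into $\ell$ *parts* of size $z$.

**Lemma 10.** *Let $\Pi_1,\dots,\Pi_n$ be projectors, mutually orthogonal within each group. Let $0<q\le k/n$ and $0<\zeta\le1$. There are at most $k(4z)^\ell$ linear constraints on matrices $\rho\succeq0$ with $\mathrm{Tr}(\rho)\le1$, such that*

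1. *every density matrix with $\mathrm{Tr}(\Pi_i\rho)=q$ for all $i$ is feasible;*
2. *every feasible $\rho$ satisfies $\sum_{i=1}^n|\mathrm{Tr}(\Pi_i\rho)-q\,\mathrm{Tr}(\rho)|\le k\zeta$;*
3. *maximizing $\mathrm{Tr}(H\rho)$, for any $H$ with $\|H\|\le R$, is an SDP (1) with trace bound $R$ and $r=2\sqrt z/\zeta$.*

*Proof.* Take $z$ columns of a Hadamard matrix of order less than $2z$. The rows of this submatrix and their negations form a set of at most $4z$ sign vectors. The columns are orthogonal, so for every $\xi\in\mathbb R^z$ one of these vectors has inner product at least $\|\xi\|_2\ge\|\xi\|_1/\sqrt z$ with $\xi$.

For each group, and each sign vector $\sigma$ obtained by choosing one such vector for every part of the group, impose
$$\mathrm{Tr}(F_\sigma\rho)\le\zeta/\sqrt z,\qquad\text{where }F_\sigma=\sum_{i\text{ in the group}}\sigma_i(\Pi_i-qI).$$
Property 1 is immediate. Choosing the best vector in each part shows that each group contributes at most $\zeta$ to the sum in property 2.

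We have $\|F_\sigma\|\le2$. To obtain the form (1), take $X=R\rho$, $C=H/R$, $A_\sigma=F_\sigma/2$ and $b_\sigma=R\zeta/(2\sqrt z)$. A small multiple of $I$ is strictly feasible, so an optimal dual solution $y$ exists. It satisfies $b^Ty=\mathrm{OPT}\le R$, and every entry of $b$ is at least $R\zeta/(2\sqrt z)$. Hence $\|y\|_1\le2\sqrt z/\zeta$. ∎

For constant $R$ and $\zeta$, the lemma gives $\log m=O(\ell\log n)$ and $r=O(\sqrt{n/(k\ell)})$. Below we use a tensor product of $k$ registers, one for each group and each of dimension $O(n)$. This gives $\log N=O(k\log n)$.

*Proof of Theorem 4(c).* The sites are the $t$ summands. The register of a group has basis vectors $|i,x\rangle$, where $i$ is a site in the group and $x$ is a solution. Let
$$\Pi_i=\sum_x|i,x\rangle\langle i,x|,\qquad q=\frac kt,\qquad H(\mathbf c)=\frac1k\sum_{i,x}\mathrm{val}_x(c_i)\,|i,x\rangle\langle i,x|.$$
Then $\|H(\mathbf c)\|\le1$. To represent a solution $\mathbf x$, put each register in the uniform mixture of its states $|i,x_i\rangle$. This is feasible and has value $\mathrm{val}_{\mathbf x}(\mathbf c)$. Conversely, every feasible $\rho$ has
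$$\mathrm{Tr}(H(\mathbf c)\rho)\le\frac1k\sum_ih(c_i)\,\mathrm{Tr}(\Pi_i\rho)\le h_t(\mathbf c)+\zeta.$$
It suffices to take $\zeta\le\min_{\mathcal I}(g-h)$. ∎

*Proof of Theorem 2(b).* The sites are the vertices. The register of a group has a basis vector $|i\rangle$ for each of its vertices, and one more basis vector $|0\rangle$. Let $a_i=|0\rangle\langle i|$ act on the register that contains $i$, and let $\Pi_i=a_i^\dagger a_i$. Fix a small constant $p\le1/2$, and set $q=pk/n$ and $\zeta=p^3$. Define
$$H(G)=\frac12I-\frac1{2dnq}\sum_{\{i,j\}\in E(G)}\theta_{ij}\,(a_i^\dagger a_j+a_j^\dagger a_i),$$
where $\theta_{ij}=1$ if $i$ and $j$ are in the same group, and $\theta_{ij}=1/(1-p)$ otherwise. This is affine in the adjacency matrix. From $\pm(a_i^\dagger a_j+a_j^\dagger a_i)\preceq\Pi_i+\Pi_j$ and $\sum_i\Pi_i\preceq kI$ we get $\|H(G)\|\le\frac12+\frac1p$.

To represent a cut $x\in\{\pm1\}^n$, put each register in the state $\sqrt{1-p}\,|0\rangle+\sqrt q\sum_ix_i|i\rangle$. Then $\Pi_i$ has expectation $q$, and $\theta_{ij}a_i^\dagger a_j$ has expectation $qx_ix_j$. So this state is feasible, and its value is exactly the fraction of edges cut by $x$.

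Conversely, let $\rho$ be feasible with trace $\tau\le1$. The matrix with entries $\mathrm{Re}\,\mathrm{Tr}(a_i^\dagger a_j\rho)/q$ is psd, so it is the Gram matrix of real vectors $v_1,\dots,v_n$. Lemma 10 gives
$$\frac1n\sum_i\big|\|v_i\|^2-\tau\big|\le\frac{k\zeta}{nq}=p^2.$$
Let $v_i'$ be a nearest vector to $v_i$ of length $\sqrt\tau$. Then $\|v_i-v_i'\|^2\le\big|\|v_i\|^2-\tau\big|$.

Because $G$ is regular, each endpoint of a random directed edge $(i,j)$ is uniform. Cauchy–Schwarz and $|\theta_{ij}-1|\le2p$ therefore give
$$\mathrm{Tr}(H(G)\rho)=\mathbb E_{(i,j)}\frac{\tau-\theta_{ij}\langle v_i,v_j\rangle}2\le\mathbb E_{(i,j)}\frac{\tau-\langle v_i',v_j'\rangle}2+O(p).$$
The last expectation is $\tau$ times the value of a feasible solution to the Goemans–Williamson relaxation, so it is at most $h(G)/0.8785$ [GW95]. Since $h(G)\ge1/2$, a small enough $p$ gives ratio $0.878$. ∎

## 6 The dichotomy

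It remains to prove parts (a) and (b) of Theorem 4. We first turn a matrix-fractional function into a relaxation. We then show that if no suitable function exists, duality supplies a fooling measurement.

*Proof of Theorem 4(a).* Choose $\delta>0$ and a matrix-fractional $\psi$ with $\psi\ge h$ on $\mathcal C$ and $\psi+\delta\le g$ on $\mathcal I$. Choose $\beta>0$ so that $\|\psi_2^{-1}\psi_1\|^2\le\delta\beta^2$ on $\mathcal C$. Let $H(\mathbf c)$ be the matrix of the following quadratic form in a scalar $\xi_0$ and vectors $\xi_1,\dots,\xi_t$:
$$\Big(\delta+\frac1t\sum_i\psi_0(c_i)\Big)\xi_0^2+\sum_i\Big(\frac{2\beta}{\sqrt t}\,\xi_0\,\psi_1(c_i)^T\xi_i-\beta^2\,\xi_i^T\psi_2(c_i)\xi_i\Big).$$
It is affine in $\mathbf c$, has dimension $O(t)$, and has norm at most a constant $R\ge1$.

For fixed $\xi_0$, the form is maximized at $\xi_i=\xi_0\psi_2(c_i)^{-1}\psi_1(c_i)/(\beta\sqrt t)$. Its value there is $(\delta+\psi_t(\mathbf c))\xi_0^2$, where $\psi_t(\mathbf c)=\frac1t\sum_i\psi(c_i)$. The maximizing vector has squared norm at most $(1+\delta)\xi_0^2$. Hence on $\mathcal C^t$,
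$$h_t\le\frac{\delta+\psi_t}{1+\delta}\le\lambda_{\max}(H)\le\delta+\psi_t.$$
By the minimax theorem, for each $\mathbf x$ there is a single density matrix $\rho_{\mathbf x}$ with $\mathrm{Tr}(H(\mathbf c)\rho_{\mathbf x})\ge\mathrm{val}_{\mathbf x}(\mathbf c)$ for all $\mathbf c\in\mathcal C^t$. So the objective $H/R$ with the one constraint $\mathrm{Tr}(X)\le R$ is a relaxation. It has $r=1$ and achieves $g$. ∎

Theorem 4(b) follows from Corollary 8 and the next lemma.

**Lemma 11.** *Let $g:\mathcal I\to[0,B]$. If $\Gamma(g)>0$, then some fooling measurement has positive advantage against $g$.*

*Proof.* For an integer $J>|\mathcal I|$, let $\Omega\subseteq\mathcal C$ be the set of averages of $J$ points of $\mathcal I$, with repetitions allowed. Consider the following SDP, whose variables are a real $z$ and an affine map $\Lambda$ into the real symmetric $\Omega\times\Omega$ matrices:
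$$z_J=\inf\big\{z:\ \Lambda(c)\preceq g(c)\mathbf 1\mathbf 1^T\text{ for }c\in\mathcal I,\quad z+\Lambda(\omega)_{\omega\omega}\ge h(\omega)\text{ for }\omega\in\Omega\big\}.$$
The point $z=3$, $\Lambda=-I$ is strictly feasible. Taking $\Lambda=0$ shows that $z_J\le1$, and taking $\omega\in\mathcal I$ shows that $z_J\ge-B$.

By Slater's theorem the dual optimum is attained and equals $z_J$. That is, there are a probability vector $\nu$ on $\Omega$ and psd matrices $Q_c$ such that
$$\sum_cf(c)Q_c=\mathrm{diag}\big(\nu_\omega f(\omega)\big)\ \text{ for all affine }f,\qquad z_J=\sum_\omega\nu_\omega h(\omega)-\sum_cg(c)\,\mathbf 1^TQ_c\mathbf 1.$$
Delete the indices with $\nu_\omega=0$, whose rows and columns vanish in every $Q_c$. Then $w_\omega=\omega$, $u_\omega=\sqrt{\nu_\omega}$ and $P_c=\mathrm{diag}(u)^{-1}Q_c\,\mathrm{diag}(u)^{-1}$ form a fooling measurement with advantage $z_J$.

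We now show that $z_J>0$ for large $J$. Take a feasible pair with $z\le z_J+1/J$, and replace it by $(z+1/J,\ \Lambda-I/J)$. The new pair is feasible, and $\Lambda(c)$ is now negative definite on $\mathbf 1^\perp$ for every $c\in\mathcal C$. Define
$$\psi(c)=z+\max\{\xi^T\Lambda(c)\xi:\ \mathbf 1^T\xi=1\}.$$
Parametrizing the hyperplane and completing the square shows that $\psi$ is matrix-fractional. The constraints of the SDP give $\psi\le z+g$ on $\mathcal I$, and the choice $\xi=\mathbf e_\omega$ gives $\psi\ge h$ on $\Omega$. As a maximum of affine functions, $\psi$ is convex, so $\psi\le B+2$ on $\mathcal C$.

Let $\tau=|\mathcal I|/J$, and write a point $c\in\mathcal C$ as a convex combination of $\mathcal I$. Multiply its coefficients by $1-\tau$, round them up to multiples of $1/J$, and put the remaining weight on any instance. This gives a point $\omega=(1-\tau)c+\tau c'\in\Omega$ with $c'\in\mathcal C$. Since values are non-negative,
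$$(1-\tau)h(c)\le h(\omega)\le\psi(\omega)\le(1-\tau)\psi(c)+\tau(B+2).$$
Thus $\psi+\frac\tau{1-\tau}(B+2)\ge h$ on all of $\mathcal C$, and
$$\Gamma(g)\le z_J+\frac2J+\frac\tau{1-\tau}(B+2).$$
The last two terms tend to 0 as $J$ grows, so $z_J>0$ for large $J$. ∎

## 7 Conclusion

We determined, up to logarithmic factors, how far a change of relaxation can reduce $Rr/\varepsilon$, both for MAXCUT and for combinations of an arbitrary problem. Our lower bounds concern formulations. They do not rule out quantum algorithms that use an oracle designed for a specific SDP, as proposed in [AGGW20]. Several questions remain.

- **Instance-dependent constraints.** Lemma 5 needs the same constraints for all instances. Does the trade-off persist when the $A_j$ and $b_j$ also depend on the instance?
- **Non-linear objectives.** Theorem 3 loses a factor $R$, so at polynomial size it gives only $Rr=\widetilde\Omega(n^{1/3})$. We do not know whether this loss is necessary.
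- **Matrix-valued constraints.** Our penalty term uses a finite list of scalar constraints. It is open whether the same bounds hold for a matrix inequality whose dual multiplier has bounded trace.
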